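\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\y}{\bm{y}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\bt}{\bm{\theta}}

\title{Mixture of experts models for crossed multilevel data:\\ maximum likelihood theory and the limits of learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed mixture of experts (MMoE) models are dense among continuous mixed effects models. We ask whether so rich a class can be learned from one multilevel dataset. The random effects are independent, but their dimensions, distributions and interactions are unrestricted. The conditional densities of a single response are assumed to have polynomial bracketing entropy. On any design with $N$ observations whose unit sizes stay below an explicit multiple of $\log N$, we prove that unpenalized maximum likelihood, with no limit on the number of experts, recovers the joint distribution at a polynomial rate in a per-observation transport distance. Sharp results follow for balanced crossed designs with units of logarithmic size, no covariates, and no two observations sharing two units. The threshold for uniform learning is reached when the unit sizes, summed over the levels, equal $C^{-1}\log N$, where $C$ is the Shannon capacity of the expert family. For two levels we find the exact limit of the minimax prediction regret per observation. With unrestricted categorical experts, maximum likelihood attains the threshold. With two levels and positive experts whose capacity is attained by a finite mixture, it overfits independent data strictly below the threshold.
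\end{abstract}

\section{Introduction}

A mixture of experts (MoE) model describes a response by an average of simple densities, with weights that depend on the inputs \citep{jacobs}. \citet{fung} adapt it to multilevel data, in which each of $N$ observations belongs to one unit at each of $L$ levels. A rating, for example, has a customer and a product. Their mixed MoE (MMoE) gives every unit an independent scalar effect, which we take to be standard normal. Given the covariates $\bm{x}_i$ and the vector $\bm{w}_i$ of the effects of its $L$ units, the response $y_i$ has density
\begin{equation}\label{eq:mmoe}
\sum_{j=1}^g\pi_j(\bm{x}_i,\bm{w}_i)f_0(y_i;\bm{\psi}_j),\qquad
\pi_j(\bm{x},\bm{w})\propto\exp\{\alpha_{j0}+\bm{\alpha}_j^T\bm{x}+\bm{\beta}_j^T\bm{w}\}.
\end{equation}
For suitable experts $f_0$, they prove that every continuous mixed effects model with independent effects is a weak limit of such models.

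That theorem keeps the design fixed while $g$ grows. The purpose of the model, however, is to be fitted to a large dataset and then used to predict a unit's future from its past. When the levels are crossed, the whole dataset may be a single dependent draw. Denseness does not say whether a universal class can be learned from that draw, or whether its maximized likelihood means anything.

For one level there is an established theory. The nonparametric maximum likelihood estimator of a mixing distribution is consistent under regularity conditions \citep{kiefer}, and in Gaussian and related mixtures it selects few components without any penalty \citep{pw20}. \citet{wei} treat finite mixtures observed in independent groups. Recent MoE work includes Bayesian theory for independent observations \citep{bariletto} and models with subject-level effects \citep{yue}.

Crossed effects are harder. Even for a parametric logistic model, consistency of maximum likelihood was open until \citet{jiang}, whose method is extended by \citet{ekvall}. \citet{lyu} and \citet{jwg} derive limit distributions in linear models, and \citet{takeishi} analyze discretized effects in multiway arrays. These works prescribe how the effects enter the response.

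The closest nonparametric results concern graphons and bicluster models \citep{gao15,gao16,klopp}. They estimate a matrix of conditional means under smoothness or block assumptions. Universal compression of sparse marked graphs with a local weak limit is studied by \citet{delgosha}. We allow arbitrary measurable dependence on the effects and seek guarantees uniform over all models. Our target is the joint distribution of the responses, which remains meaningful when units are too small for their effects to be recovered.

We make four contributions, all under an entropy condition on the density of a single response (Assumption~\ref{a:entropy}). Firstly, we prove a uniform likelihood version of denseness. It implies that unpenalized maximum likelihood is uniformly consistent on every design whose unit sizes are below a multiple of $\log N$. The remaining results concern balanced crossed designs with logarithmic unit sizes and no covariates (Assumption~\ref{a:design}). Secondly, we locate the sharp threshold for uniform learning, for any number $L\ge2$ of levels. Thirdly, for $L=2$ we compute the limiting minimax prediction regret on both sides of the threshold. Fourthly, we study overfitting. For unrestricted categorical experts it begins exactly at the threshold. For $L=2$ and positive experts whose capacity is attained by a finite mixture, it begins strictly earlier.

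The proofs use several known tools. Replacing a mixing distribution by a random sample is the soft covering idea of \citet{wyner} and \citet{han}. We also use the likelihood envelope of \citet{shtarkov}, the likelihood inequality of \citet{barron}, the coupling inequality of \citet{marton}, the entropy comparison of \citet{pw16}, and random coding \citep{cover}. The main work is to replace one level at a time inside a likelihood that does not factorize, and to decide which units are not worth modelling.

Section~\ref{s:model} defines the model class. Section~\ref{s:mle} treats maximum likelihood on arbitrary designs, and Section~\ref{s:crossed} gives the sharp results for crossed designs. Section~\ref{s:ill} explains them for binary data, and Section~\ref{s:disc} discusses limitations. Proofs are in the appendices.

\section{Mixed effects models and the MMoE}\label{s:model}

Level $l$ of the design has $S_l$ nonempty units. Let $I_u$ be the set of observations in unit $u$, let $\Delta_l$ be the largest size of a level-$l$ unit, and put
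\[
\Delta=\Delta_1+\dots+\Delta_L.
\]
The units carry independent effects $\theta_u$, with distribution $G_l$ at level $l$. Write $G$ for their joint distribution and $\bt_i$ for the $L$ effects of observation $i$. Given the effects, the responses are independent, with a jointly measurable density $h$ called the kernel. The covariates are fixed. The distribution $P$ of $\Y=(Y_1,\dots,Y_N)$ has density
\begin{equation}\label{eq:joint}
p(\y)=\int\prod_{i=1}^N h(y_i\mid\bm{x}_i,\bt_i)\,dG.
\end{equation}
Responses and effects take values in standard Borel spaces. Densities are finite-valued and refer to a fixed $\sigma$-finite measure. If every $G_l$ has finite support, we call the support points \emph{types} and the model a \emph{table model}.

Fix the sets in which the slopes $\bm{\alpha}_j$ and the expert parameters $\bm{\psi}_j$ may lie. The number $g$, the intercepts $\alpha_{j0}$ and the loadings $\bm{\beta}_j$ are free. Let $\F_0$ be the set of conditional densities $f(y\mid\bm{x})$ obtained from (\ref{eq:mmoe}) by fixing $\bm{w}$, and let $\F$ be the set of pointwise limits of sequences in $\F_0$.

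\begin{definition}
The class $\M$ consists of all distributions (\ref{eq:joint}) such that $h(\cdot\mid\cdot,\bt_i)\in\F$ for every value of $\bt_i$.
\end{definition}

Thus $\M$ contains every MMoE. No continuity in the effects is required.

\begin{assumption}\label{a:entropy}
There are $A_0,\gamma>0$ with the following property. For each $\eta\in(0,1]$ there is a set $\mathcal{B}_\eta$ of at most $\exp(A_0\eta^{-\gamma})$ conditional densities, called brackets, such that every $f\in\F_0$ satisfies $f\le e^\eta f'$ for some $f'\in\mathcal{B}_\eta$.
\end{assumption}

The assumption passes to $\F$ along subsequences. Averaging $\mathcal{B}_1$ shows that there are a conditional density $f_*$ and a constant $\Lambda\ge1$ with
\begin{equation}\label{eq:env}
f\le\Lambda f_*\qquad\text{for all }f\in\F.
\end{equation}
We fix any such pair. For a response with $K$ categories one can take $\Lambda=K$.

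\begin{remark}
Assumption~\ref{a:entropy} holds if the covariates and slopes are bounded and the experts themselves have polynomially many brackets. Examples are categorical experts, and Poisson, normal, gamma or log-normal experts on compact parameter sets. To see this, round the slopes to an $\eta$-grid, replace the experts by brackets and merge equal components. The number $m$ of possible components is polynomial in $1/\eta$. Normalize the weights $e^{\alpha_{j0}}$ to sum to one and round them up to multiples of $\eta/m$. These operations lose a factor $e^{O(\eta)}$ and have at most $(2+m/\eta)^m$ outcomes. In particular, crossed logistic models with bounded covariates and slopes are covered, with arbitrary random intercepts and arbitrary interactions between them.
\end{remark}

Maximizing over MMoEs is the same as maximizing over $\M$.

\begin{lemma}\label{l:sup}
Under Assumption~\ref{a:entropy}, for every $\y$ the supremum of the likelihood over all MMoEs equals $p^*(\y):=\sup_{P\in\M}p(\y)$.
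\end{lemma}

\section{Maximum likelihood theory}\label{s:mle}

The supremum need not be attained, so we call any MMoE $\hat P$ with $\hat p(\Y)\ge e^{-1}p^*(\Y)$ a \emph{maximum likelihood estimator}. We use three measures of performance.

\begin{definition}
Ornstein's transport distance, the minimax regret and the excess log-likelihood are
\[
\bar d(P,Q)=\inf\frac1N\sum_{i=1}^N\Pr(Y_i\ne Y_i'),\qquad
R_N=\inf_Q\sup_{P\in\M}\KL(P\|Q),\qquad
\Gamma_N=\log\frac{p^*(\Y)}{p(\Y)}.
\]
The first infimum is over couplings of $\Y\sim P$ and $\Y'\sim Q$, and the second is over all distributions of $\Y$. In $\Gamma_N$, $p$ is the true density.
\end{definition}

The distance $\bar d$ controls dependence as well as marginals. For any partition of the observations into groups of size $k$, the average total variation error in the joint distribution of a group is at most $k\bar d$.

By the chain rule, $R_N$ is the total excess logarithmic loss of the best forecaster who predicts each response from the earlier ones. The comparison is with a Bayesian oracle who knows $h$ and $G$, and the loss is taken in the worst case over $\M$.

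Finally, $\Gamma_N$ measures overfitting. Expectations of suprema are read as outer expectations if necessary.

Our first result replaces the whole class by a finite family, simultaneously for all possible datasets.

\begin{theorem}\label{t:cover}
Suppose that Assumption~\ref{a:entropy} holds and $\eta\in(0,1]$. For every design there is a finite family $\Q$ of table models with
\[
\log|\Q|\le2^LA_0\Lambda^\Delta\eta^{-L-\gamma}
\]
such that each $P\in\M$ has a probability vector $\Pi_P$ on $\Q$ satisfying
\begin{equation}\label{eq:cover}
\log p(\y)\le\sum_{Q\in\Q}\Pi_P(Q)\log q(\y)+(L+1)N\eta\qquad\text{for all }\y.
\end{equation}
\end{theorem}

\begin{theorem}\label{t:mle}
Suppose that Assumption~\ref{a:entropy} holds and $\Lambda^\Delta\le N$. Put $\varepsilon_N=(\Lambda^\Delta/N)^{1/(L+\gamma+1)}$. For every $P\in\M$ and every maximum likelihood estimator $\hat P$,
\[
\E\,\bar d(\hat P,P)^2\le c\Delta\varepsilon_N,\qquad
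\E\Gamma_N\le cN\varepsilon_N,\qquad R_N\le cN\varepsilon_N,
\]
where $c$ depends only on $L$ and $A_0$.
\end{theorem}

For $\Lambda>1$, the estimator is therefore uniformly consistent at a polynomial rate whenever $\Delta\log\Lambda\le(1-\delta)\log N$ for a fixed $\delta>0$. The design may be crossed, nested or unbalanced, and its units may have bounded size. Neither the dimension of the effects nor the number of experts appears in the bound.

\section{Sharp theory for crossed designs}\label{s:crossed}

We now show that a logarithmic restriction is necessary, and find the constant. Without covariates, $\F$ is a convex set of densities. Its Shannon capacity is
\begin{equation}\label{eq:cap}
C=\sup\sum_j\omega_j\KL\Big(f_j\,\Big\|\sum_{j'}\omega_{j'}f_{j'}\Big),
\end{equation}
where the supremum is over finite mixtures of members of $\F$. We have $C\le\log\Lambda$. By \emph{unrestricted categorical experts} we mean that $\F$ is the set of all distributions on $K\ge2$ points, in which case $C=\log K$.

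\begin{assumption}\label{a:design}
There are no covariates, $\F$ and $L\ge2$ are fixed, and $C>0$. Every level-$l$ unit has exactly $\Delta_l$ observations, and two distinct observations share at most one unit. As $N\to\infty$,
\[
C\Delta_l/\log N\to a_l\in(0,\infty),\qquad l=1,\dots,L.
\]
\end{assumption}

We write $a=a_1+\dots+a_L$. For $L=2$ the design is an incomplete two-way table with equal row counts, equal column counts and no repeated cell. For any $L$, an example is a disjoint union of $\Delta_1\times\dots\times\Delta_L$ grids, whose level-$l$ units are the lines in direction $l$.

\subsection{The learning threshold}

\begin{theorem}\label{t:threshold}
Suppose that Assumptions~\ref{a:entropy} and~\ref{a:design} hold.
\begin{enumerate}
\item[(i)] If $a<1$, there is $\delta>0$ such that $R_N=O(N^{1-\delta})$. Moreover, maximizing the likelihood over a suitable finite family of table models gives an estimator $\tilde P$ with $\sup_{P\in\M}\E\,\bar d(\tilde P,P)=O(N^{-\delta})$.
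\item[(ii)] If $a>1$, then, with the infimum taken over all estimators,
\[
\liminf_{N\to\infty}\frac{R_N}{N}>0
\qquad\text{and}\qquad
\liminf_{N\to\infty}\,\inf_{\tilde P}\sup_{P\in\M}\E\,\bar d(\tilde P,P)>0.
\]
\end{enumerate}
\end{theorem}

For unrestricted categorical experts we may take $\log\Lambda=C$. The unpenalized estimator of Theorem~\ref{t:mle} is then uniformly consistent for all $a<1$, and no estimator is for $a>1$.

\begin{remark}
The regret threshold is caused by crossing. Suppose that only $m$ distinct combinations of units occur in a design. Assigning one bracket to each combination bounds both $R_N$ and $\E\Gamma_N$ by $N\eta+mA_0\eta^{-\gamma}$. Both are therefore $o(N)$ on nested designs whose lowest-level units grow, however fast.
\end{remark}

\subsection{The exact prediction regret}

\begin{theorem}\label{t:exact}
Suppose that Assumptions~\ref{a:entropy} and~\ref{a:design} hold with $L=2$. Then $R_N/N\to C\rho(a_1,a_2)$, where
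\[
\rho(a_1,a_2)=
\begin{cases}
\dfrac{(a_1+a_2-1)_+^2}{4a_1a_2},&|a_1-a_2|\le1,\\[3mm]
1-\dfrac1{\max(a_1,a_2)},&|a_1-a_2|>1.
\end{cases}
\]
\end{theorem}

The limit does not depend on which cells of the table are observed. It depends on the experts only through $C$.

\subsection{Overfitting by maximum likelihood}

The lower bounds above are worst-case statements. The next theorem concerns data that have no random effects at all.

\begin{theorem}\label{t:over}
Suppose that Assumptions~\ref{a:entropy} and~\ref{a:design} hold.
\begin{enumerate}
\item[(i)] Let the experts be unrestricted categorical and the responses independent and uniform. Then $\E\Gamma_N/N\to0$ if $a<1$, and $\liminf\E\Gamma_N/N>0$ if $a>1$. If $L=2$ and the second singular value of the $S_1\times S_2$ incidence matrix is $o(\sqrt{\Delta_1\Delta_2})$, then
\[
\Gamma_N/N\to\rho(a_1,a_2)\log K\qquad\text{in mean}.
\]
\item[(ii)] Let $L=2$, and let (\ref{eq:cap}) be attained by a finite mixture $f^\circ$ of everywhere positive densities. There is $a_*<1$, depending only on this mixture, such that $\liminf\E\Gamma_N/N>0$ whenever $a>a_*$ and the responses are independent with density $f^\circ$.
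\end{enumerate}
\end{theorem}

The spectral condition in (i) holds with probability tending to one for uniformly random balanced designs \citep{zhu}. Part (ii) covers binary experts whose success probability lies in a compact subinterval of $(0,1)$. It also covers normal experts with known variance and mean in a compact interval \citep{smith}.

For these experts and $a_*<a<1$, the class can be learned by Theorem~\ref{t:threshold}. Nevertheless, the unpenalized fit finds a gain of order $N$ from using past responses, in data where the past is useless.

\section{Illustration}\label{s:ill}

Take binary responses in a two-way table with $b\log_2N$ observations in each row and column. Call a fraction $s$ of the rows and columns complex, and the rest simple. Let each complex unit spell out its type in the responses it shares with simple partners. The type can then contain about $(1-s)b\log_2N$ bits.

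Where two complex units meet, let the response be an arbitrary function of their two types. The oracle decodes the types and predicts this response. A statistician must first learn the function, which has $N^{2b(1-s)}$ entries. This is impossible when $2b(1-s)>1$, and one bit is then lost on a fraction $s^2$ of the observations.

Theorem~\ref{t:exact} says that the best choice of $s$ gives the worst case over all mixed effects models. The limiting regret is $(1-1/(2b))_+^2$ bits per observation, with the following values.
\begin{center}
\begin{tabular}{lccccc}
\hline
$b$ & $\le1/2$ & $3/4$ & $1$ & $2$ & $5$\\
Regret in bits & $0$ & $1/9$ & $1/4$ & $9/16$ & $81/100$\\
\hline
\end{tabular}
\end{center}
The matching forecaster gives up on the rows whose types are most expensive to describe. This shortens the columns, and the remaining rows and columns fit into a table small enough to learn.

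\section{Discussions}\label{s:disc}

Under an entropy condition on a single response, the full MMoE class can be fitted by maximum likelihood when the units are small. On the crossed designs of Assumption~\ref{a:design}, uniform learning ends at $C\Delta\sim\log N$. Beyond that point, a uniform guarantee requires some restriction on how the levels interact.

Several limitations remain. The sharp results exclude covariates and unbalanced designs. The exact regret is found only for two levels, and we do not claim that the exponent in Theorem~\ref{t:mle} is optimal. The hard models in Theorem~\ref{t:threshold} change with $N$, so consistency at one fixed model is not ruled out. Theorem~\ref{t:over}(ii) proves overfitting, but it neither locates its exact onset nor proves inconsistency in $\bar d$. Finally, our estimators use the exact likelihood, and we do not address its computation or its variational approximations.

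\appendix

\section{Proofs of Lemma~\ref{l:sup} and Theorems~\ref{t:cover} and~\ref{t:mle}}

We write $f_*(\y)=\prod_if_*(y_i\mid\bm{x}_i)$. If this vanishes then $p(\y)=0$, so such $\y$ can be ignored.

\subsection{Step 1: Proof of Lemma~\ref{l:sup}}

Fix $P\in\M$ and $\y$. Replace each $G_l$ by the empirical distribution of $k$ independent draws. As $k\to\infty$, the probability that two units of a level select the same draw tends to zero. Given that they do not, the expected likelihood is $p(\y)$. Hence table models in $\M$ have likelihood supremum $p^*(\y)$. By taking limits, we may assume that their entries lie in $\F_0$.

We now use the hard gating of \citet[Lemma~2]{fung}. For each level $l$, cut the line into intervals whose normal probabilities are the type probabilities. Choose affine functions $\lambda_{l,t}$ such that $\lambda_{l,t}$ is strictly the largest inside the $t$th interval. Pool the experts of all table entries, and add $v\sum_l\lambda_{l,t_l}(w_l)$ to the logits belonging to entry $(t_1,\dots,t_L)$. As $v\to\infty$, the density (\ref{eq:mmoe}) tends to the selected entry for almost every $\bm{w}$. The likelihoods converge by bounded convergence. \qed

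\subsection{Step 2: Resampling one level}

Let $P$ have any kernel $h\le\Lambda f_*$. Fix a level $l$, an integer $k$ and a number $M\in[1,k]$. Draw $\xi_1,\dots,\xi_k$ independently from $G_l$. Let $P'$ be the model in which $G_l$ is replaced by
\[
\frac{1}{k+M}\Big(M\delta_*+\sum_{j=1}^k\delta_{\xi_j}\Big).
\]
Here $*$ is a neutral type: an observation with at least one neutral unit has density $f_*$.

Let $\bt_{-l}$ denote the effects at the other levels. For a level-$l$ unit $u$, define $X_u(\theta)$ as $\prod_{i\in I_u}h(y_i\mid\bm{x}_i,\bt_i)/f_*(y_i\mid\bm{x}_i)$, evaluated at $\theta_u=\theta$. Put
\[
m_u=\int X_u\,dG_l,\qquad
b_u=\frac1{m_u}\int X_u1\{X_u>M\}\,dG_l,\qquad
\hat m_u=\frac{M+\sum_jX_u(\xi_j)}{k+M}.
\]
These quantities depend on $(\y,\bt_{-l})$. Note that $b_u=P(X_u(\theta_u)>M\mid\y,\bt_{-l})$.

\begin{lemma}\label{l:resample}
Let $B$ count the level-$l$ units with $X_u(\theta_u)>M$. If $p(\y)>0$, then
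\[
\E_\xi\log\frac{p(\y)}{p'(\y)}\le\frac{S_lM}{k}+2\Big\{\Delta_l\log\Lambda+\log\frac{2k}{M}\Big\}\E_P[B\mid\y].
\]
\end{lemma}

\begin{proof}
Given $\bt_{-l}$, the two likelihoods are $f_*(\y)\prod_um_u$ and $f_*(\y)\prod_u\hat m_u$. Jensen's inequality under the posterior of $\bt_{-l}$ gives
\[
\log\frac{p(\y)}{p'(\y)}\le\E_P\Big[\sum_u\log\frac{m_u}{\hat m_u}\,\Big|\,\y\Big].
\]
This posterior does not depend on $\xi$, so we may average each term over $\xi$ separately.

Let $V_j=X_u(\xi_j)1\{X_u(\xi_j)\le M\}$, and add an independent copy $V_{k+1}$. By exchangeability, with $0/0=0$,
\[
\E\frac{(1-b_u)m_u}{M+\sum_{j\le k}V_j}
=\E\frac{V_{k+1}}{M+\sum_{j\le k}V_j}
\le\E\frac{V_{k+1}}{\sum_{j\le k+1}V_j}\le\frac1{k+1}.
\]
If $b_u\le1/2$, it follows that
\[
\E_\xi\log(m_u/\hat m_u)\le M/k-\log(1-b_u)\le M/k+2b_u\log2.
\]
If $b_u>1/2$, use $m_u\le\Lambda^{\Delta_l}$ and $\hat m_u\ge M/(2k)$. In both cases the term is at most $M/k+2b_u\{\Delta_l\log\Lambda+\log(2k/M)\}$. Sum over $u$.
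\end{proof}

\subsection{Step 3: Proof of Theorem~\ref{t:cover}}

Apply Lemma~\ref{l:resample} to the levels in turn, with $M_l=\Lambda^{\Delta_l}$ and $k_l=\lceil M_l/\eta\rceil$. Then $B=0$, so each application costs at most $N\eta$.

The result is a random table model with $\prod_lk_l\le2^L\Lambda^\Delta\eta^{-L}$ non-neutral entries. Its type probabilities do not depend on $P$. Replace each such entry by the first bracket in $\mathcal{B}_\eta$ that covers it at $\bm{x}_1,\dots,\bm{x}_N$; this choice is universally measurable. The replacement costs at most a further $N\eta$.

Let $\Q$ contain all tables of brackets with these type probabilities, and let $\Pi_P$ be the distribution of the random table. The construction does not involve $\y$, so (\ref{eq:cover}) holds for all $\y$. \qed

\subsection{Step 4: Proof of Theorem~\ref{t:mle}}

Put $D_{1/2}(P,Q)=-2\log\int\sqrt{pq}$. Jensen's inequality gives $D_{1/2}\le\KL$.

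\begin{lemma}\label{l:transport}
Any two distributions of the form (\ref{eq:joint}) on the same design satisfy
\[
N\bar d(P,Q)^2\le(1+\Delta)D_{1/2}(P,Q).
\]
\end{lemma}

\begin{proof}
We use Marton's inequality \citep[Theorem~8.2]{blm}: any distribution $\mu$ can be coupled with a product distribution $\mu_0$ so that
\begin{equation}\label{eq:marton}
\sum_j\Pr(\text{coordinate $j$ differs})^2\le\tfrac12\KL(\mu\|\mu_0).
\end{equation}
Represent $\Y\sim P$ as a function of the effects and of $N$ independent uniform variables. Changing $\theta_u$ changes at most $|I_u|$ responses, and changing a uniform variable changes at most one. The squares of these numbers sum to at most $N(1+\Delta)$.

For $R\ll P$, tilt this product distribution by $(dR/dP)(\Y)$. Then (\ref{eq:marton}) and the Cauchy--Schwarz inequality give $N\bar d(R,P)^2\le(1+\Delta)\KL(R\|P)/2$. The same holds with $Q$ in place of $P$.

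If $D_{1/2}(P,Q)<\infty$, take $R$ with density proportional to $\sqrt{pq}$. Then $\KL(R\|P)+\KL(R\|Q)=D_{1/2}(P,Q)$, and the triangle inequality finishes the proof.
\end{proof}

For a finite family $\Q$ and $\Y\sim P$, define
\[
U=\log\sum_Q\sqrt{q(\Y)/p(\Y)}\;e^{D_{1/2}(P,Q)/2},
\]
where the sum is over members with finite $D_{1/2}$. The other members have $q(\Y)=0$ almost surely. Each summand has mean one. Hence
\begin{equation}\label{eq:bc}
\E U\le\log|\Q|,\qquad
D_{1/2}(P,Q)\le2U+\log\frac{p(\Y)}{q(\Y)}\quad\text{whenever }q(\Y)>0.
\end{equation}

Take $\Q$ from Theorem~\ref{t:cover} with $\eta=\varepsilon_N$, so that $\log|\Q|\le2^LA_0N\eta$. Its uniform mixture $\bar q$ satisfies $p^*\le|\Q|e^{(L+1)N\eta}\bar q$. This proves the bounds on $R_N$ and $\E\Gamma_N$.

We next use (\ref{eq:cover}) for $\hat P$ in two ways. Evaluating it at $\Y$, and using (\ref{eq:bc}) and $\hat p(\Y)\ge p(\Y)/e$, gives
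\[
\sum_Q\Pi_{\hat P}(Q)D_{1/2}(P,Q)\le2U+1+(L+1)N\eta.
\]
Integrating it against $\hat P$ gives $\sum_Q\Pi_{\hat P}(Q)\KL(\hat P\|Q)\le(L+1)N\eta$. By Lemma~\ref{l:transport} and the triangle inequality,
\[
N\bar d(P,\hat P)^2\le2(1+\Delta)\{2U+1+2(L+1)N\eta\}.
\]
Take expectations and note that $N\eta\ge1$. \qed

\section{Proof of Theorem~\ref{t:threshold}}\label{app:threshold}

\subsection{Step 1: Resampling at the capacity}

Fix $\epsilon\in(0,1)$. We first change the pair $(f_*,\Lambda)$ so that, in addition to (\ref{eq:env}),
\begin{equation}\label{eq:centre}
\KL(f\|f_*)\le C+\epsilon\qquad\text{for all }f\in\F.
\end{equation}
This is a standard property of capacity \citep{kemperman}, and the proof is short. Let $t=\epsilon/(2\Lambda)$. Take a mixture $f^\circ$ whose value in (\ref{eq:cap}) is at least $C-t\epsilon/2$. Adding $f$ with weight $t$ gives
\[
C\ge(1-t)(C-t\epsilon/2)+t\,\KL\big(f\,\|\,(1-t)f^\circ+tf\big).
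\]
The last divergence is thus at most $C+\epsilon/2$. Since $(1-t)f^\circ+tf\le f^\circ+t\Lambda f_*$, the density $(f^\circ+t\Lambda f_*)/(1+t\Lambda)$ satisfies (\ref{eq:centre}). It also satisfies (\ref{eq:env}) with a larger constant. Below, $c$ denotes constants depending only on $\epsilon$ and $\F$.

If $Y$ has any density $f\le\Lambda f_*$, then $V=\log(f/f_*)(Y)$ satisfies $V\le\log\Lambda$ and $\E e^{-V}\le1$. Consequently
\begin{equation}\label{eq:second}
\E V^2\le\log^2\Lambda+2.
\end{equation}

\begin{lemma}\label{l:capacity}
Let the kernel of $P$ take values in $\F\cup\{f_*\}$. Suppose that level $l$ has at most $S_l$ units, all of size at most $\Delta_l$, and that all but $S'$ of them have size at most $n$. Resample it with
\[
M=e^{(C+\epsilon)n+\epsilon\Delta_l},\qquad k=\lceil Me^{\epsilon\Delta_l}\rceil.
\]
There is $\kappa>0$, depending only on $\epsilon$ and $\Lambda$, such that:
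\begin{enumerate}
\item[(a)] if $|I_u|\le n$, then $P(X_u(\theta_u)>M\mid\text{all effects})\le e^{-2\kappa\Delta_l}$;
\item[(b)] for every distribution $\mu$ of the responses, some choice of $\xi$ gives
\[
\KL(\mu\|P')\le c\{\KL(\mu\|P)+S_le^{-\kappa\Delta_l}+S'\Delta_l\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c_0=\Lambda(\log^2\Lambda+2)/2\ge1$. For $f\in\F\cup\{f_*\}$ and $z\in[0,1]$, Taylor's formula with (\ref{eq:centre}) and (\ref{eq:second}) gives $\E e^{zV}\le\exp\{z(C+\epsilon)+c_0z^2\}$. Chernoff's bound with $z=\epsilon/(2c_0)$ proves (a), with $\kappa=\epsilon^2/(8c_0)$.

Let $B_0$ be the part of $B$ coming from units of size at most $n$, so that $B\le B_0+S'$. Its indicators are independent given the effects. Hence $\log\E_Pe^{\kappa\Delta_lB_0}\le S_le^{-\kappa\Delta_l}$. Conditional Jensen and the entropy inequality $\int\phi\,d\mu\le\KL(\mu\|P)+\log\int e^\phi dP$ give
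\[
\kappa\Delta_l\int\E_P[B_0\mid\y]\,d\mu(\y)\le\KL(\mu\|P)+S_le^{-\kappa\Delta_l}.
\]
We may assume $\KL(\mu\|P)<\infty$. Integrate Lemma~\ref{l:resample} against $\mu$, using $M/k\le e^{-\kappa\Delta_l}$ and $\log(2k/M)\le c\Delta_l$. This proves (b) on average over $\xi$.
\end{proof}

\subsection{Step 2: Proof of part (i)}

Choose $\epsilon$ with $(C+3\epsilon)a<C$. Apply Lemma~\ref{l:capacity} to the levels in turn, with $n=\Delta_l$ and $S'=0$. In every application, let $\mu$ be the original distribution $P$.

For some $\delta_0>0$, this gives a table model with $O(N^{1-\delta_0})$ entries, at divergence $O(N^{1-\delta_0})$ from $P$. Replace the entries by brackets with $\eta=N^{-\delta_0/(1+\gamma)}$. The family $\Q$ of all such tables satisfies
\[
\log|\Q|+\sup_{P\in\M}\min_{Q\in\Q}\KL(P\|Q)=O(N\eta).
\]
Its uniform mixture shows that $R_N=O(N\eta)$. If $\tilde P$ maximizes the likelihood over $\Q$, then (\ref{eq:bc}) gives $\E D_{1/2}(P,\tilde P)=O(N\eta)$. Lemma~\ref{l:transport} gives $\E\,\bar d(P,\tilde P)^2=O(\eta\log N)$. \qed

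\subsection{Step 3: A random table model}\label{app:planted}

Take finitely many densities $\tilde f_j$ with positive weights $\omega_j$, and put
\[
f^\circ=\sum_j\omega_j\tilde f_j,\qquad I_0=\sum_j\omega_j\KL(\tilde f_j\|f^\circ).
\]
Take $s_l\in(0,1)$ and put $v_l=\prod_{m\ne l}(1-s_m)$. Suppose that
\begin{equation}\label{eq:feasible}
I_0\sum_la_lv_l>C.
\end{equation}
We can then choose $0<r_l<I_0a_lv_l/C$ with $\sum_lr_l>1$.

With probability $s_l$, a level-$l$ unit is \emph{complex}, and its type is uniform among $k_l=\lceil N^{r_l}\rceil$ values. Otherwise it is \emph{simple}, and its type is uniform among $J=\lceil\log^3N\rceil$ other values. A combination of types is a \emph{signature} if exactly one type is complex, and a \emph{core} if all are.

Give every signature and every core an independent index $j$ drawn from $\omega$, and let its response density be $\tilde f_j$. All other combinations have density $f^\circ$. Let $T$ be the table of indices, $T'$ its signature part, and $P_T$ the resulting distribution. Let $(\bt,\Y)$ and $(\bt^0,\Y^0)$ be two datasets, with their types, drawn independently given $T$.

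\begin{lemma}\label{l:planted}
\begin{enumerate}
\item[(a)] In expectation, only $o(N)$ core observations of $\Y$ share their combination of types with another observation of either dataset.
\item[(b)] The conditional entropy $H(\bt\mid\Y,T')$ is $o(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a core observation. At most $2N$ observations share no unit with it, and each matches it with probability at most $\prod_lk_l^{-1}$. At most $\Delta$ share one unit with it. Each of those has a different unit at some level, so it matches with probability at most $\max_lk_l^{-1}$. The sum of these probabilities tends to zero.

(b) Reveal which units are complex, and reveal the types of the simple units. There are $O(N/\log N)$ units, so this information has entropy $O(N\log J/\log N)=o(N)$.

Fix a complex level-$l$ unit $u$ and a small $\delta>0$. Apart from $u$, its observations involve disjoint sets of units. With probability $1-o(1)$, at least $n=\lfloor(1-\delta)v_l\Delta_l\rfloor$ of them are signatures. Their combinations of simple types are distinct, except with probability at most $\Delta_l^2/J=o(1)$.

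The corresponding entries of $T'$ form $k_l$ independent codewords of length $n$, with independent letters drawn from $\omega$. The responses are the output of the channel $j\mapsto\tilde f_j$ on codeword $\theta_u$. For small $\delta$ we have $\lim n^{-1}\log k_l<I_0$. Under this condition, Shannon's random coding theorem states that a uniformly chosen codeword can be decoded with error probability tending to zero \citep[Section~7.7]{cover}. General outputs reduce to finite ones by quantization.

By Fano's inequality, the remaining entropy of $\theta_u$ is $o(\log N)$, uniformly in $u$. Sum over the units.
\end{proof}

\subsection{Step 4: Proof of part (ii)}

Choose a finite mixture from $\F$, and a finite partition of the response space, such that the quantized densities have information $I_0$ as close to $C$ as we wish. This is possible because mutual information is the supremum of its quantized versions. Since $a>1$, (\ref{eq:feasible}) holds for small $s_l$.

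Use these members of $\F$ in Step~3. We quantize $\Y$, and write $P_T$ for its quantized distribution. The training data $\Y^0$ need not be quantized. Quantization increases neither $\KL$ nor $\bar d$.

Let $W$ consist of $T'$, $\bt^0$, $\Y^0$ and all entries of $T$ used by $\bt^0$. Given $(\bt,W)$, the core observations that share no combination have independent indices with distribution $\omega$. Each carries information $I_0$ about $T$. For any distribution $Q$ depending only on $W$, Lemma~\ref{l:planted} therefore gives
\begin{equation}\label{eq:lower}
\E\,\KL(P_T\|Q)\ge I(T;\Y\mid W)
\ge I(T;\Y\mid\bt,W)-H(\bt\mid\Y,W)
\ge NI_0\prod_ls_l-o(N).
\end{equation}
Taking $Q$ constant proves the claim about $R_N$.

Suppose that some estimator has worst-case $\bar d$-risk tending to zero along a subsequence. Apply it to $\Y^0$ and quantize the estimated distribution, to $K$ values say. Then replace each coordinate independently, with probability $\lambda<1/4$, by a uniform value. Call the result $Q$, and put $d=\bar d(P_T,Q)$. Eventually $\E d\le2\lambda$.

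Changing one coordinate changes $\log q$ by at most $\log(K/\lambda)$. Under an optimal coupling, Fano's inequality gives $H(Q)-H(P_T)\le N\{h_2(d)+d\log K\}$, where $h_2$ is the binary entropy. Thus
\[
\KL(P_T\|Q)=H(Q)-H(P_T)+\int\log q\,(dQ-dP_T)
\le N\{h_2(d)+d\log(K^2/\lambda)\}.
\]
By concavity, the expectation is at most $N\{h_2(2\lambda)+2\lambda\log(K^2/\lambda)\}$. For small $\lambda$ this contradicts (\ref{eq:lower}). \qed

\section{Proof of Theorem~\ref{t:exact}}\label{app:exact}

The case $a<1$ follows from Theorem~\ref{t:threshold}, so let $a\ge1$. Call level-1 units rows and level-2 units columns.

\subsection{Step 1: The variational formula and the lower bound}

For $\delta\ge0$, put
\[
\rho_\delta=\max\{st:\ s,t\in[0,1],\ a_1(1-t)+a_2(1-s)\ge1-2\delta\}.
\]
By compactness, $\rho_\delta\to\rho_0$ as $\delta\to0$. At $\delta=0$ the constraint is $a_1t+a_2s\le a-1$. If $|a_1-a_2|\le1$, the maximum has $a_1t=a_2s=(a-1)/2$. Otherwise one coordinate equals one. This gives $\rho_0=\rho(a_1,a_2)$.

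If $a>1$, let $(s_1,s_2)$ be a maximizer multiplied by a factor slightly below one. Then (\ref{eq:feasible}) holds for $I_0$ close to $C$. Hence (\ref{eq:lower}) gives $\liminf R_N/N\ge C\rho_0$. If $a=1$, then $\rho_0=0$.

For the upper bound, fix a small $\delta>0$ and then a much smaller $\epsilon>0$. Take $f_*$ as in (\ref{eq:centre}), and fix $P\in\M$. All error terms below are uniform in $P$.

\subsection{Step 2: Scoring the rows}

Put $M=e^{(C+2\epsilon)\Delta_1}$. Define $m_u$ and $b_u$ as in Lemma~\ref{l:resample} with $l=1$, evaluated at $\Y$ and the column effects $\bt_{-1}$. Put
\[
\tau_u=\min\{1,\ \log^+m_u/\log M\}.
\]
Let $t_u$ be $\E[\tau_u\mid\theta_u]$ rounded down to a multiple of $1/\Delta_1$. Every row meets $\Delta_1$ distinct columns, so $t_u$ is the same function of $\theta_u$ for every row. The $t_u$ are therefore independent and identically distributed.

Given $\theta_u$, the $\Delta_1$ pairs formed by a response in the row and its column effect are independent. Let $m_u^{(i)}$ be $m_u$ with observation $i$ omitted. Then $f_*m_u/m_u^{(i)}$ is the conditional density of $Y_i$ given the column effects and the rest of the row. It is at most $\Lambda f_*$. The Efron--Stein inequality and (\ref{eq:second}) give
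\[
\E\operatorname{Var}(\tau_u\mid\theta_u)
\le\frac{\sum_{i\in I_u}\E\log^2(m_u/m_u^{(i)})}{\log^2M}\le\frac{c}{\Delta_1}.
\]
Call a row \emph{bad} if $|\tau_u-t_u|>\epsilon$ or $b_u>1/2$. By the last display and Lemma~\ref{l:capacity}(a), the expected number of bad rows is $o(S_1)$.

\subsection{Step 3: Choosing the rows to discard}

Start with $A=\emptyset$ and $t=0$, and write $s=|A|/S_1$. If some rows outside $A$ have $t_u\le t$, add one of them to $A$, chosen uniformly. Otherwise raise $t$ by $1/\Delta_1$. Stop as soon as
\begin{equation}\label{eq:stop}
a_1(1-t)+a_2(1-s)\le1-\delta.
\end{equation}
This happens at or before $(s,t)=(1,1)$. Throughout, $t_u\le t$ on $A$ and $t_u\ge t$ off $A$. The steps have size $o(1)$, so the final values satisfy $st\le\rho_\delta$ for large $N$.

The final state $Z=(A,t)$ has at most $2^{S_1}(\Delta_1+1)=e^{o(N)}$ values. By symmetry, $A$ is a uniform subset given its size. Let $S'$ count the columns with more than $(1-s+\epsilon)\Delta_2$ observations outside the rows of $A$. Chebyshev's inequality for the hypergeometric distribution gives
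\begin{equation}\label{eq:exception}
\E S'\le S_2/(\epsilon^2\Delta_2)=o(S_2).
\end{equation}

If $b_u\le1/2$, then $m_u\le2M$, and hence $m_u\le2M^{\tau_u}$. Also $m_u\le\Lambda^{\Delta_1}$ for every row. Thus
\begin{equation}\label{eq:discard}
\log m_u\le(t+\epsilon)\log M+\log2+c\Delta_11\{u\text{ bad}\},\qquad u\in A.
\end{equation}

\subsection{Step 4: Resampling the remaining rows}

Put $k_1=\lceil\Delta_1M^{1-t+\epsilon}\rceil$. Give the rows outside $A$ the type distribution $\frac12\delta_*+\frac1{2k_1}\sum_{j\le k_1}\delta_{\xi_j}$, where the $\xi_j$ are fresh draws from $G_1$. In this step, $\hat m_u=\frac12+\frac1{2k_1}\sum_jX_u(\xi_j)$. We claim that
\begin{equation}\label{eq:keep}
\E_\xi\log(m_u/\hat m_u)\le c+c\Delta_11\{u\text{ bad}\},\qquad u\notin A.
\end{equation}
We always have $m_u/\hat m_u\le2m_u\le2\Lambda^{\Delta_1}$. This covers bad rows and rows with $m_u<1$.

For any other row, $m_u\ge M^{t-\epsilon}$. The truncated variable $X_u1\{X_u\le M\}$ has mean $m'\ge m_u/2$ and variance at most $Mm'$. Its sample mean falls below $m'/2$ with probability at most $4M/(k_1m')\le8/\Delta_1$. Otherwise $\hat m_u\ge m_u/8$. This proves (\ref{eq:keep}).

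\subsection{Step 5: Resampling the columns and assembling the forecaster}

Fix $z=(A,t)$ of positive probability. Split $\Y$ into the responses $\Y_A$ in the rows of $A$ and the rest $\Y_{-A}$. Let $\mu_z$ and $\mu_z'$ be the distributions of $\Y$ and $\Y_{-A}$ given $Z=z$. Let $P_z$ be the model for $\Y_{-A}$ built in Step~4.

Conditioning on $Z=z$ multiplies the density of $(\Y_{-A},\bt_{-1})$ by at most $1/\Pr(z)$. By data processing,
\[
\KL(\mu_z'\|P_z)\le\log\frac1{\Pr(z)}+\E\Big[\sum_{u\notin A}\log\frac{m_u}{\hat m_u}\,\Big|\,Z=z\Big].
\]
For each $z$, choose $\xi$ so that the right side is at most its average. By (\ref{eq:keep}) and $H(Z)=o(N)$, we get $\sum_z\Pr(z)\KL(\mu'_z\|P_z)=o(N)$.

Apply Lemma~\ref{l:capacity} to the columns of $P_z$, with $\mu=\mu_z'$ and $n=(1-s+\epsilon)\Delta_2$. By (\ref{eq:exception}), the resulting table models $Q_z$ satisfy
\begin{equation}\label{eq:reduced}
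\sum_z\Pr(z)\KL(\mu_z'\|Q_z)=o(N).
\end{equation}
Let $k_2$ be the number of sampled column types. For sufficiently small $\epsilon$ and large $N$, (\ref{eq:stop}) gives
\[
\frac{\log(k_1k_2)}{\log N}\le a_1(1-t)+a_2(1-s)+O(\epsilon)+o(1)\le1-\delta/2.
\]

Extend $Q_z$ to a distribution $Q_z^+$ of $\Y$ by giving the responses $\Y_A$ independent densities $f_*$. The type probabilities depend only on $z$. Taking all $z$, and all tables of brackets with $\eta=1/\log N$, gives a family of $e^{o(N)}$ distributions. Its uniform mixture $\bar Q$ does not depend on $P$, and
\begin{equation}\label{eq:dominate}
q_z^+\le e^{o(N)}\bar q.
\end{equation}

It remains to pay for the discarded rows. Given $W=(\Y_{-A},\bt_{-1})$, the density of $\Y_A$ is $f_*(\y_A)\prod_{u\in A}m_u$. Conditioning also on $Z=z$ multiplies it by at most $1/\Pr(z\mid W)$. Jensen's inequality gives $\E[-\log\Pr(z\mid W)\mid Z=z]\le-\log\Pr(z)$. By the chain rule and convexity,
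\[
\KL(\mu_z\|Q_z^+)\le\KL(\mu_z'\|Q_z)+\E\Big[\sum_{u\in A}\log m_u\,\Big|\,Z=z\Big]+\log\frac1{\Pr(z)}.
\]
Average over $z$, and use (\ref{eq:discard}), (\ref{eq:reduced}), (\ref{eq:dominate}) and $|A|\Delta_1=sN$. Convexity gives
\[
\KL(P\|\bar Q)\le N(C+2\epsilon)(\rho_\delta+\epsilon)+o(N).
\]
Let $N\to\infty$, then $\epsilon\to0$, and then $\delta\to0$. \qed

\section{Proof of Theorem~\ref{t:over}}

\subsection{Step 1: A general lower bound}

\begin{lemma}\label{l:over}
Let $f_j\in\F$ and $\tilde f_j$ be finitely many densities with $\sum_j\omega_jf_j=\sum_j\omega_j\tilde f_j=f^\circ$, where all $\omega_j>0$. Suppose that $D_0=\sum_j\omega_j\KL(\tilde f_j\|f_j)$ is finite and that (\ref{eq:feasible}) holds. If the responses are independent with density $f^\circ$, then
\[
\liminf\E\Gamma_N/N\ge(I_0-D_0)\prod_ls_l-D_0\sum_ls_l.
\]
\end{lemma}

\begin{proof}
Use the random table model of Appendix~\ref{app:planted}. Let $\bar P$ be the distribution of $\Y$ averaged over $T$, and let $P^\circ$ be the product distribution with marginals $f^\circ$. We first show that they are close.

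The expected number of signature observations is $N\sum_ls_lv_l$, and
\[
H(\bt)=NC\sum_ls_lr_l/a_l+o(N).
\]
Consider the divergence from $P^\circ$ of the distribution of $\Y$ given $(\bt,T')$. Each signature observation contributes $I_0$ on average. A core observation with an unshared combination contributes zero. By convexity, the other core observations contribute at most $I_0$ each. Removing the conditioning on $\bt$ lowers the expected divergence by $I(\bt;\Y\mid T')=H(\bt)-H(\bt\mid\Y,T')$. Lemma~\ref{l:planted} and convexity therefore give
\[
\KL(\bar P\|P^\circ)\le N\sum_ls_l(I_0v_l-Cr_l/a_l)+o(N).
\]
By (\ref{eq:marton}), $\limsup\bar d(\bar P,P^\circ)$ tends to zero as the $r_l$ approach their upper limits.

Fix $\lambda\in(0,1)$. Let $P_T^\lambda\in\M$ have the same types and table, but with $(1-\lambda)f_j+\lambda f^\circ$ in place of $\tilde f_j$. Put
\[
\phi(\y)=\max_T\log\{p_T^\lambda(\y)/p^\circ(\y)\}.
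\]
Under $P^\circ$ we have $\Gamma_N\ge\phi(\Y)$. The ratio of each kernel density to $f^\circ$ lies between $\lambda$ and $1/\min_j\omega_j$. Changing one response thus changes $\phi$ by a bounded amount, and
\[
|\E_{P^\circ}\phi-\E_{\bar P}\phi|\le N\bar d(\bar P,P^\circ)\log\frac1{\lambda\min_j\omega_j}.
\]

To bound $\E_{\bar P}\phi$ from below, keep only the table and the type assignment that generated $\Y$. Since $\sum_j\omega_j\int\tilde f_j\log(f_j/f^\circ)=I_0-D_0$, we obtain
\[
\E_{\bar P}\phi\ge-H(\bt)+N\Big(\sum_ls_lv_l+\prod_ls_l\Big)(I_0-D_0)+N\log(1-\lambda).
\]
Use $H(\bt)\le NI_0\sum_ls_lv_l+o(N)$ and $v_l\le1$. Let $N\to\infty$, then let the $r_l$ approach their upper limits, and finally let $\lambda\to0$.
\end{proof}

\subsection{Step 2: Proof of part (i)}

The case $a<1$ follows from Theorem~\ref{t:mle} with $\Lambda=K$.

For the lower bounds, let $f_j=\tilde f_j$ be the point mass at category $j$, with $\omega_j=1/K$. Then $D_0=0$ and $I_0=C$. Lemma~\ref{l:over} gives a positive lower limit whenever $a>1$. For $L=2$ it gives $\liminf\E\Gamma_N/N\ge C\rho(a_1,a_2)$.

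For the matching upper bound, let $a\ge1$ and run the construction of Appendix~\ref{app:exact} at a fixed $\y$ with $p(\y)>0$. Take $f_*=1/K$ and $\Lambda=K$. Now let $t_u$ be $\tau_u$ itself, rounded down, and add eligible rows to $A$ in order of their indices. Then $Z$ is a function of the column effects. Since $X_u\le K^{|I_u|}$, no row is bad for large $N$.

Let $\sigma$ be the second singular value of the incidence matrix. Applying its transpose to $1_A-s\mathbf{1}$ gives, for every $A$,
\[
S'\le\sigma^2S_1/(\epsilon\Delta_2)^2=o(S_2).
\]

Choose the value $z$ with the largest posterior probability, which is at least $e^{-o(N)}$. By (\ref{eq:discard}),
\[
p(\y)\le e^{o(N)}M^{(t+\epsilon)|A|}f_*(\y)\int1\{Z=z\}\prod_{u\notin A}m_u\,dG_2^{\otimes S_2}.
\]
Apply Jensen's inequality under the distribution proportional to this integrand, and use (\ref{eq:keep}). For some $\xi$, the integral is at most $e^{cS_1}\int\prod_{u\notin A}\hat m_u\,dG_2^{\otimes S_2}$.

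Resample the columns with the same $M$ and $k$ as in Step~5 of Appendix~\ref{app:exact}. Here $B\le S'$ always, so Lemma~\ref{l:resample} bounds the cost at this $\y$ by $o(N)$. The mixture in (\ref{eq:dominate}) depends on neither $P$ nor $\y$. Therefore
\[
p^*(\y)\le\exp\{N(C+2\epsilon)(\rho_\delta+\epsilon)+o(N)\}\,\bar q(\y)\qquad\text{for all }\y.
\]
Under the true distribution $P^\circ$, Markov's inequality gives $\Pr\{\log(\bar q/p^\circ)(\Y)>v\}\le e^{-v}$. Since $\epsilon$ and $\delta$ can be taken arbitrarily small, $\E(\Gamma_N/N-C\rho)_+\to0$. Together with the lower bound, this proves convergence in mean.

\subsection{Step 3: Proof of part (ii)}

Let $f^\circ=\sum_j\omega_jf_j$ attain the capacity, with all $\omega_j>0$. Since $C>0$, we may assume that $f_1$ and $f_2$ define different distributions. Choose $c_+,c_-\in(0,1]$ so that
\[
\varphi=\min(f_1,f_2)\,\big(c_+1\{f_1>f_2\}-c_-1\{f_1<f_2\}\big)
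\]
has integral zero. Positivity of the densities makes this possible, and gives $c_1=\int\varphi\log(f_1/f_2)>0$. The integral is finite because its integrand is at most $|f_1-f_2|$.

For small $\tau>0$, put $\tilde f_1=f_1+\tau\varphi/\omega_1$ and $\tilde f_2=f_2-\tau\varphi/\omega_2$, and leave the other components unchanged. These are densities with mixture $f^\circ$. Bounding $\KL$ by the $\chi^2$ divergence gives $D_0=O(\tau^2)$, while
\[
I_0-D_0=\sum_j\omega_j\int\tilde f_j\log(f_j/f^\circ)=C+c_1\tau.
\]

Take $s_1=s_2=s=c_1\tau/(2C)$. For sufficiently small $\tau$,
\[
a_*:=\frac{C}{I_0(1-s)}<1
\qquad\text{and}\qquad
(I_0-D_0)s^2-2D_0s\ge\frac{c_1^2\tau^2}{4C}-O(\tau^3)>0.
\]
If $a>a_*$, then (\ref{eq:feasible}) holds, and Lemma~\ref{l:over} completes the proof. \qed

\end{document}
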